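# On the Weighted Top-Difference Median: Reinforcing, Majority, and Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the voting rules that take medians with respect to the weighted top-difference distances of Aveni, Crippa, and Principi. A *majority ranking* is one whose best candidate in each menu is the first choice there of at least half of the voters. We prove that a preference correspondence is anonymous, neutral, unanimous, reinforcing, continuous, and selects all majority rankings if and only if it is the median of a neutral top-difference metric. No distance or score is assumed, and the metric is unique up to scale. Replacing majority with plurality makes the menu weights nonnegative.

We then require neutrality only for two-voter profiles. With real voter weights and at least four candidates, the other axioms, together with either the Pareto principle or an acyclicity condition, still force the median of a metric that adds up disagreements menu by menu. Two further conditions isolate the medians with positive candidate weights, together with the weighted Kemeny rules.

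## 1. Introduction

Committees, search engines, and recommender systems all have to turn many rankings into one. A standard method is to fix a distance and return the rankings with the least total distance to the ballots. With the Kendall distance this is Kemeny's rule. Its main justification is the theorem of Young and Levenglick [18]: no other rule is neutral, reinforcing, and Condorcet.

Kemeny's rule gives a disagreement at the bottom of a list the same weight as one at the top. Several alternatives correct this, including assent maximization [2], the unavailable candidate model [11], and the setwise Kemeny rules [7]. Aveni, Crippa, and Principi [1] place them in one family, the medians of the weighted top-difference distances. They axiomatize the distances and establish many properties of the medians. They also show that only the purely binary members are Condorcet, so the justification of [18] does not extend. The first problem they leave open is to find conditions on a voting rule that hold exactly for these medians.

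In this work we show that the right substitute for the Condorcet principle is to respect majorities in *all* menus. Under neutrality, reinforcing, and continuity, this requirement characterizes the top-difference medians (Theorem 4). The axioms mention no distance. They force the rule to minimize a sum of costs, force the cost to be a metric of top-difference form, and force higher positions to count at least as much as lower ones. A plurality version of the axiom characterizes the nonnegative menu weights and identifies which menu sizes are used (Corollary 5).

The distances of [1] can also treat candidates asymmetrically. We cover this case for real-weighted electorates and at least four candidates, keeping neutrality only on two-voter profiles and adding either the Pareto principle or an acyclicity axiom (Theorem 6). Two more axioms then recover the parameters $\boldsymbol\beta$ and $\mu$ of [1], except that in the binary case they allow arbitrary weights on pairs (Theorem 8).

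*Organization of the paper.* We review the literature in §2 and fix notation in §3. The distances are described in §4 and the characterizations are stated in §5. Open questions are in §6, and all proofs are in the Appendix.

## 2. Literature Review

*Rankings and metrics.* Position-weighted Kendall distances were axiomatized by Farnoud and Milenkovic [5], who also found their shortest paths for monotone weights. The top-difference approach is due to Nishimura and Ok [14], and the menu-size weights we use are those of [1]. The axioms in these works concern distances. Ours concern only the outcomes of elections.

*Social choice theory.* Necessary properties of top-weighted medians appear in [1, 2, 7]. We know of no earlier characterization of this family. Young [17] and Lederer [8] characterize Kemeny's rule and bivariate scoring rules by combining reinforcing with axioms that vary the set of candidates. Lederer [9] characterizes several sequential scoring rules, which fail reinforcing.

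The closest result in form is the characterization of Squared Kemeny [10], which uses neutrality, reinforcing, continuity, and a prescribed outcome on profiles with two distinct ballots. It identifies a single rule, whereas we must construct an unknown metric. Rules that add up scores of rankings are reinforcing and continuous [4], and we use no converse to this. Separating sets of profiles by hyperplanes is the method of Young [16] and of [18].

*Median procedures.* Medians have been characterized on median graphs [12], on other classes of graphs [3], and in judgement aggregation [13]. There the graph or the binary issues are given in advance. We borrow two short arguments from this literature: Lemma 10(ii) and Lemma 11(ii) follow Lemmas 2 and 9 of [3].

## 3. Mathematical preliminaries

There are $n\ge2$ candidates, and $\mathbb S_n$ is the set of their rankings. The candidate in position $a$ of $\sigma$ is $\sigma_a$. A *menu* is a set $S$ of at least two candidates, and $M(S,\sigma)$ is its best element according to $\sigma$.

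The Kendall distance is $\mathrm d_K$. We write $[\sigma,\tau]$ for the set of rankings that agree with $\sigma$ and $\tau$ on every pair on which these two agree. A set of rankings is *convex* if it contains $[\sigma,\tau]$ whenever it contains $\sigma$ and $\tau$.

An *edge* $(\pi,\pi')$ consists of two rankings that differ by swapping positions $a$ and $a+1$. Its *type* is $(S;x,y)$, where $x=\pi_a$, $y=\pi_{a+1}$, and $S=\{\pi_a,\dots,\pi_n\}$. A ranking $v$ *decides* the edge if $M(S,v)\in\{x,y\}$.

The *standard path* from $\sigma$ to $\tau$ lifts $\tau_1$ to the first position by adjacent swaps, then lifts $\tau_2$ to the second, and so on. It swaps each disputed pair once. Each of its edges satisfies $M(S,\sigma)=x$ and $M(S,\tau)=y$.

When several rankings agree outside a block of consecutive positions, we display only the block. The six rankings obtained by permuting a block $xyz$ form a *hexagon*. Its type is $(S;x,y,z)$, where $S$ consists of the block and everything below it. It has three *upper* edges, such as $(xyz,yxz)$ of type $(S;x,y)$. It has three *lower* edges, such as $(zxy,zyx)$ of type $(S\setminus z;x,y)$.

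## 4. Distances on rankings

### 4.1. Definition

For each menu $S$, let $\rho_S:S\times S\to\mathbb R$ be symmetric and zero on the diagonal. Put
$$\mathrm d_\rho(\sigma,\tau)=\sum_S\rho_S\big(M(S,\sigma),M(S,\tau)\big).$$
If $\mathrm d_\rho$ is a metric, we call it a *top-difference metric*.

The distance $\mathrm d^\mu_{\boldsymbol\beta}$ of [1] has $\rho_S(x,y)=\beta_{|S|}(\mu_x+\mu_y)$ for $x\ne y$. Its neutral version $\mathrm d_{\boldsymbol\beta}$ has $\mu\equiv1$.

An edge of type $(S;x,y)$ has length
$$\omega(S;x,y)=\sum_{\{x,y\}\subseteq T\subseteq S}\rho_T(x,y).$$
By Möbius inversion, every $\omega$ that is symmetric in $x,y$ comes from exactly one $\rho$. For $\mathrm d^\mu_{\boldsymbol\beta}$, a swap at position $a$ has length $\phi_a(\mu_x+\mu_y)$, where
$$\phi_a=\sum_{k=2}^n\beta_k\binom{n-a-1}{k-2}.$$
The map $\boldsymbol\beta\mapsto\boldsymbol\phi$ is triangular and bijective.

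### 4.2. Parameter space

In a hexagon of type $(S;x,y,z)$, define $m_x,m_y,m_z$ by
$$\omega(S;x,y)-\omega(S\setminus z;x,y)=m_x+m_y\tag{1}$$
and the two analogous equations.

For an edge $(\pi,\pi')$ of type $(S;x,y)$, the difference $\mathrm d_\rho(\pi',v)-\mathrm d_\rho(\pi,v)$ equals
$$D_v(S;x,y)=\sum_{\{x,y\}\subseteq T\subseteq S}\big[\rho_T(y,M(T,v))-\rho_T(x,M(T,v))\big].\tag{2}$$
Separating the menus that contain $M(S,v)$ gives
$$D_v(S;x,y)=\begin{cases}\omega(S;x,y)&\text{if }M(S,v)=x,\\-\omega(S;x,y)&\text{if }M(S,v)=y,\\D_v(S\setminus z;x,y)+m_y-m_x&\text{if }M(S,v)=z\notin\{x,y\}.\end{cases}\tag{3}$$

**Proposition 1.** *The function $\mathrm d_\rho$ is a metric if and only if $\omega>0$ and $m_x,m_y,m_z\ge0$ in every hexagon. In particular, for $\mu>0$, the function $\mathrm d^\mu_{\boldsymbol\beta}$ is a metric if and only if*
$$\phi_1\ge\phi_2\ge\dots\ge\phi_{n-1}>0.\tag{4}$$

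**Remark 2.** It is stated in [1] that every positive $\boldsymbol\phi$ gives a metric, but monotonicity is also needed. For $n=3$ we have $\mathrm d_{\boldsymbol\beta}(123,321)=2\phi_1+4\phi_2$, while the path through $213$ and $231$ has length $4\phi_1+2\phi_2$.

## 5. Social choice theory

*Notation and terminology.* A *profile* is a nonzero vector $V\in\mathbb R_+^{\mathbb S_n}$ recording how many voters submit each ranking. Anonymity is thus built in. In the *finite model* the entries are integers. In the *weighted model* they are arbitrary. We identify a ranking with the profile in which one voter submits it.

A *preference correspondence* $P$ assigns a nonempty set of rankings to each profile. The median $P_{\mathrm d}$ selects the minimizers of $\mathrm d(\sigma,V)=\sum_vV(v)\,\mathrm d(\sigma,v)$. As in [1], $P^\mu_{\boldsymbol\beta}$ and $P_{\boldsymbol\beta}$ denote the medians of $\mathrm d^\mu_{\boldsymbol\beta}$ and $\mathrm d_{\boldsymbol\beta}$.

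We call $\sigma$ a *majority ranking* for $V$ if, in every menu $S$, at least half of the voters $v$ have $M(S,v)=M(S,\sigma)$.

We write $\tau\succsim_V\sigma$ if $\sigma\in P(U)$ and $\tau\in P(U+V)$ for some profile $U$. This instance of the relation is *strict* if also $\sigma\notin P(U+V)$.

**Axioms.**

- **A.1** (Reinforcing) If $P(U)\cap P(V)\ne\emptyset$, then $P(U+V)=P(U)\cap P(V)$.
- **A.2** (Continuity) For all $U,V$, we have $P(kU+V)\subseteq P(U)$ for all large integers $k$.
- **A.3** (Majority and unanimity) Every majority ranking for $V$ is in $P(V)$, and $P(v)=\{v\}$ for every ranking $v$.
- **A.4** (Neutrality) $P(\kappa V)=\kappa P(V)$ for every relabeling $\kappa$ of the candidates.
- **A.5** (Two-voter neutrality) A.4 holds for profiles of the form $\sigma+\tau$.
- **A.6** (Pareto) If all voters rank $x$ above $y$, so does every ranking in $P(V)$.
- **A.7** (Acyclicity) For every $V$, no cycle of $\succsim_V$ has a strict step.

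Axiom A.3 is mild, because a majority ranking in particular contradicts no pairwise majority. Axiom A.7 is modeled on Richter's congruence axiom [15]. It says that a fixed group, by joining different electorates, cannot push the outcome around a cycle.

**Proposition 3.** *The median of any top-difference metric satisfies A.1–A.3 and A.7.*

### 5.1. The neutral case

**Theorem 4.** *Let $n\ge2$. In either model, $P$ satisfies A.1–A.4 if and only if $P=P_{\boldsymbol\beta}$ for some $\boldsymbol\beta$ satisfying (4). The vector $\boldsymbol\beta$ is unique up to a positive factor.*

Condition (4) allows some $\beta_k$ to be negative. Now fix a set $\mathcal K$ of menu sizes with $2\in\mathcal K$. The *$\mathcal K$-plurality principle* has two parts. First, $P(v)=\{v\}$. Second, $\sigma\in P(V)$ whenever $M(S,\sigma)$ is a possibly tied plurality winner in every menu $S$ with $|S|\in\mathcal K$.

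**Corollary 5.** *In either model, $P$ satisfies A.1, A.2, A.4, and the $\mathcal K$-plurality principle if and only if $P=P_{\boldsymbol\beta}$ with $\boldsymbol\beta\ge0$, $\beta_2>0$, and $\beta_k=0$ for $k\notin\mathcal K$.*

For $\mathcal K=\{2\}$ we get Kemeny's rule, which is a variant of the theorem of [18] with continuity added. For $\mathcal K=\{2,\dots,n\}$ we get the assent-maximizing rules of [2] in which the probability of a menu depends only on its size and is positive for pairs.

### 5.2. Beyond neutrality

**Theorem 6.** *Let $n\ge4$ and consider the weighted model. Suppose that $P$ satisfies A.1–A.3, A.5, and at least one of A.6 and A.7. Then $P$ is the median of a top-difference metric, which is unique up to a positive factor.*

By Proposition 3, in this setting A.1–A.3 and A.7 characterize the top-difference medians among rules satisfying A.5. The Pareto version of the theorem fails for three candidates.

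**Example 7.** Let $n=3$, and let $(n_{12},n_{23},n_{31})$ be the pairwise margins.

- If all three are positive, overturn a majority with the smallest margin, in all possible ways.
- If all three are negative, do the same after halving $n_{31}$.
- Otherwise, select every ranking that contradicts no strict majority.

In margin space, the six regions where a given ranking is selected are the cones generated by $\{e_i,e_j,-e_k,(1,1,1)\}$ and by $\{-e_i,-e_j,e_k,-(1,1,2)\}$, where $\{i,j,k\}=\{1,2,3\}$. Any two meet in a common face, so A.1 and A.2 hold. Axioms A.3 and A.5 are immediate. Axiom A.6 holds because a unanimous pair lies on no strict majority cycle.

Two opposite voters tie all six rankings. A top-difference metric representing this rule would therefore have $m_1=m_2=m_3=0$, and so it would weigh the pairs identically in both cycles. Hence no such metric exists.

These cones form the familiar deformed-cube fan [6]. A reinforcing non-median rule on the six-cycle also appears in [3].

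### 5.3. Recovering $\boldsymbol\beta$ and $\mu$

Let $(\pi,\pi')$ be an edge swapping $x$ and $y$. Under A.1–A.3 in the weighted model, each ballot $v$ determines a unique $t\in[-1,1]$ such that both $\pi$ and $\pi'$ are selected at $v+N\pi+(N+t)\pi'$ for large $N$ (Lemma 11). We call $t$ the *pull* of $v$ on the edge.

- **A.8** The pull is unchanged when the candidates other than $x,y$ are relabeled in both the edge and the ballot.
- **A.9** The change in pull caused by exchanging $x$ and $y$ on the ballot is unchanged by every such joint relabeling, including those that move $x$ and $y$.

A *weighted Kemeny rule* is the median of a distance that sums weights $g(x,y)>0$ over the disputed pairs.

**Theorem 8.** *Let $n\ge4$ and consider the weighted model. Then $P$ satisfies A.1–A.3, A.5, and A.7–A.9 if and only if at least one of the following holds:*

1. *$P=P^\mu_{\boldsymbol\beta}$ for some $\mu>0$ and some $\boldsymbol\beta$ satisfying (4);*
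2. *$P$ is a weighted Kemeny rule.*

In the second case, $P$ determines $g$ up to scale by Theorem 6. Such a rule is therefore the median of a metric $\mathrm d^\mu_{\boldsymbol\beta}$ exactly when $g(x,y)$ has the form $\mu_x+\mu_y$.

## 6. Future research

We do not know whether Theorem 6 holds without A.5, or without both A.6 and A.7. Its proof uses real voter weights, and we have not obtained a version for the finite model. It would also be interesting to drop continuity from Theorem 4. This admits further rules, such as those that break the ties of one median by a second one.

# Appendix

## A. Toolkit lemmas

In this section $P$ satisfies A.1–A.3, and either the model is weighted or $P$ is neutral. The plan is to separate the regions of any two rankings by a linear functional. We then determine these functionals on edges and hexagons, and show that this local information determines $P$.

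By A.1, $P(kV)=P(V)$ for positive integers $k$. In the finite model, $P$ therefore extends to rational profiles, and the axioms persist. We call *admissible* the rational profiles in the finite model, and all profiles in the weighted model. The letter $N$ always denotes a sufficiently large integer.

Let $C_\sigma$ be the closure of $\{V:\sigma\in P(V)\}$. These closed convex cones cover $\mathbb R_+^{\mathbb S_n}$. A *comparison* for $(\sigma,\tau)$ is a nonzero linear functional $f$ with $f\ge0$ on $C_\sigma$ and $f\le0$ on $C_\tau$. If some such $f$ has $f(V)<0$, we say that $\tau$ *beats* $\sigma$ at $V$.

**Lemma 9.** *Any two distinct rankings have a comparison. Every comparison $f$ for $(\sigma,\tau)$ satisfies $f(\sigma)=-f(\tau)>0$ and $|f(v)|\le f(\sigma)$, and $f(v)=f(\sigma)$ if $\sigma\in P(v+\tau)$. For admissible $V$, we have $\sigma\in P(V)$ if and only if $V\in C_\sigma$.*

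*Proof.* The set $\Gamma=\{U-U':\sigma\in P(U),\ \tau\in P(U')\}$ is closed under sums and positive rational multiples. By A.3 it contains
$$\sigma-\tau+W=(\sigma+W^+)-(\tau+W^-)$$
whenever $\|W\|_1\le1$, with $W$ rational in the finite model.

Suppose that some $\gamma\in\Gamma$ is within $1/2$ of $\tau-\sigma$. Taking $W=2(\tau-\sigma-\gamma)$ and adding $2\gamma$ gives $\tau-\sigma\in\Gamma$. Then $U+\sigma=U'+\tau$ for some $U,U'$ as above. By A.1 the outcome at this profile is both $\{\sigma\}$ and $\{\tau\}$, a contradiction. So the closure of $\Gamma$ is a proper convex cone. Any nonzero functional that is nonnegative on it is a comparison.

The stated properties of $f$ follow from $\sigma+v\in C_\sigma$ and $\tau+v\in C_\tau$. Finally, let $V\in C_\sigma$ be admissible. Then $\sigma$ beats every other ranking at $kV+\sigma$, so A.2 gives $\sigma\in P(V)$. ∎

We now put $P(V)=\{\sigma:V\in C_\sigma\}$ for all real profiles, invoking A.1 only for admissible ones. Since the cones are closed, $P(V)\subseteq P(U)$ for all $V$ near $U$. In particular, $P(V+NU)\subseteq P(U)$.

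Write $I(\sigma,\tau)=P(\sigma+\tau)$. A *merge* of $\sigma$ and $\tau$ is a ranking built from the top by letting the two voters, in any order of turns, name their favorite remaining candidate. The rankings on the standard path are merges.

**Lemma 10.**

*(i) Every merge of $\sigma$ and $\tau$ belongs to $I(\sigma,\tau)$.*

*(ii) If $\pi\in I(\sigma,\tau)$ and $\pi'\in I(\sigma,\pi)$, then $\pi'\in I(\sigma,\tau)$ and $\pi\in I(\pi',\tau)$.*

*(iii) $I(\sigma,\tau)\subseteq[\sigma,\tau]$.*

*Proof.* (i) A merge is a majority ranking for $\sigma+\tau$.

(ii) By A.1, $P(\sigma+\tau+\pi+\pi')$ equals $I(\sigma,\tau)\cap I(\pi,\pi')$, which contains $\pi$. It also equals $I(\sigma,\pi)\cap I(\pi',\tau)$, which contains $\pi'$.

(iii) The case $\sigma=\tau$ is clear. Otherwise let $j$ be the first position where they differ, and let $\pi\in I(\sigma,\tau)$. We use downward induction on $j$.

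Suppose that $\pi$ first departs from $\sigma$ at a position $i<j$. Lift $\sigma_i$ to position $i$ in $\pi$. The result $\pi'\neq\pi$ is a merge of $\pi$ with either $\sigma$ or $\tau$. Two applications of (ii) give $\pi\in I(\pi',\tau)$ and then $\pi\in I(\pi',\pi')=\{\pi'\}$, a contradiction. So $\pi$ agrees with $\sigma$ before position $j$.

Let $x=\sigma_j$ and $y=\tau_j$. Let $\pi^x$ and $\tau^x$ result from lifting $x$ to position $j$. As $\pi^x\in I(\sigma,\pi)$, (ii) gives $\pi^x\in I(\sigma,\tau)$. As $\tau^x\in I(\tau,\pi^x)$, it then gives $\pi^x\in I(\sigma,\tau^x)$.

By induction, $\pi$ respects every agreed pair that does not contain $x$. By symmetry it respects every agreed pair that does not contain $y$. The remaining pair $\{x,y\}$ is disputed. ∎

For an edge $(\pi,\pi')$, let $\ell=\ell_{\pi\pi'}$ be a comparison with $\ell(\pi)=1$. The edge is *tied* at $V$ if $\ell(V)=0$.

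**Lemma 11.** *Let the edge have type $(S;x,y)$.*

*(i) If $\ell(V)=0$, then $P(V+N(\pi+\pi'))=\{\pi,\pi'\}$. Hence $\ell$ is unique, and $\ell(v)$ is the pull of $v$.*

*(ii) If $V$ is admissible, $\pi\in P(V)$, and $\ell(V)=0$, then $\pi'\in P(V)$.*

*(iii) $\ell(v)=1$ if and only if $\pi\in I(v,\pi')$. In particular, $\ell(v)=1$ if $M(S,v)=x$, and $\ell(v)<1$ if $v$ ranks $y$ above $x$.*

*Proof.* (i) Near $\pi+\pi'$, only $\pi$ and $\pi'$ can be selected. Adding $\varepsilon\pi$ or $\varepsilon\pi'$ selects the one or the other, and the cones are closed. Applying this to $v+\ell(v)\pi'$ gives the second assertion.

(ii) By A.1, $P(V+N(\pi+\pi'))=P(V)\cap\{\pi,\pi'\}$. Now use (i).

(iii) One direction is in Lemma 9. The other is (ii), with $\pi$ and $\pi'$ exchanged, at $v+\pi'$. The consequences follow from Lemma 10(i) and (iii). ∎

Let $J$ be convex. A *solution* for $V$ in $J$ is a nonempty set $Q\subseteq J$ with two properties:

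- no member of $Q$ is beaten at $V$ by a member of $J$;
- if one end of a tied edge in $J$ lies in $Q$, so does the other.

If $V$ is admissible and $P(V)\subseteq J$, then $P(V)$ is a solution.

**Lemma 12.**

*(i) Suppose that $V$ has a solution in $J$, that the edges $(\sigma,\sigma')$ and $(\tau,\tau')$ of $J$ are tied, and that all other members of $J$ are beaten within $J$. Then comparisons for $(\sigma,\tau)$ and for $(\sigma',\tau')$ cannot have strictly opposite signs at $V$.*

*(ii) Let the edge $(\sigma',\tau')$ arise from the edge $(\sigma,\tau)$ by an adjacent swap in two other positions. If $v$ decides $(\sigma,\sigma')$, then $\ell_{\sigma\tau}(v)=\ell_{\sigma'\tau'}(v)$.*

*Proof.* (i) The solution contains both $\sigma$ and $\sigma'$, or both $\tau$ and $\tau'$.

(ii) The four rankings decide all four edges. On them, parallel edges have equal functionals, and the two values run through $(\pm1,\pm1)$. Also $\ell_{\sigma\sigma'}(v)=\ell_{\tau\tau'}(v)=\pm1$.

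If the claim fails, add nonnegative rational multiples of the four rankings to $v$ so that $(\sigma,\sigma')$ and $(\tau,\tau')$ are tied, while $\ell_{\sigma\tau}$ and $\ell_{\sigma'\tau'}$ have opposite signs. Adding $N(\sigma+\tau')$ confines the outcome to these four rankings, contradicting (i). ∎

Given $\sigma$ and $\tau$, let $\mathcal T$ be the cone of vectors that are nonnegative in all coordinates other than $\sigma$ and $\tau$. For $V\in\mathcal T$, put $V^*=V+N(\sigma+\tau)$. Then $P(V^*)\subseteq I(\sigma,\tau)$. Comparisons between members of $I(\sigma,\tau)$ take the same value at $V$ and $V^*$.

**Lemma 13.** *Let $\sigma=xyz$, $\pi=yxz$, and $\tau=yzx$. There is a unique $r>0$ such that $\ell_{\sigma\pi}+r\,\ell_{\pi\tau}$ is a comparison for $(\sigma,\tau)$.*

We call $r$ the *rate* at $\pi$ for this block. Weights on the two edges *fit* the rate if the lower weight is $r$ times the upper weight.

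*Proof.* Write $L=(\ell_1,\ell_2)=(\ell_{\sigma\pi},\ell_{\pi\tau})$ and $v=zxy$. By Lemma 11(iii), the values of $L$ at $\sigma,\tau,\pi,v$ are
$$(1,1),\quad(-1,-1),\quad(-1,1),\quad(\theta,-1),\qquad\text{with }\theta>-1.$$
These vectors positively span $\mathbb R^2$. Hence $L(\mathcal T)=\mathbb R^2$.

Let $f$ be a comparison for $(\sigma,\tau)$. If $V\in\mathcal T$ has $\ell_1,\ell_2>0$, then $P(V^*)=\{\sigma\}$. If both are negative, then $P(V^*)=\{\tau\}$. Perturbing by $\varepsilon\sigma$ and $\varepsilon\tau$ shows that $f=0$ on $\mathcal T\cap\ker L$.

This set spans $\ker L$. Indeed, write a vector of $\ker L$ as $V-V'$ with $V,V'\in\mathcal T$, and add to both terms an element of $\mathcal T$ with image $-L(V)$. Thus $f=\alpha\ell_1+\gamma\ell_2$, with $\alpha,\gamma\ge0$.

Suppose that $\alpha=0$. At $V=\sigma+v$ we have $\ell_1>0=\ell_2$, and perturbing by $\varepsilon\tau$ gives $\tau\in P(V^*)$. By Lemma 11(ii), $\pi\in P(V^*)$, although $\sigma$ beats it.

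If $\gamma=0$, the symmetric contradiction arises whenever $\ell_1(V)=0>\ell_2(V)$ and $V^*$ is admissible. In the weighted model take $V=v-\theta\sigma$. Under neutrality take $V=zxy+zyx$.

Finally, two different rates would give a $V$ with $\ell_1>0>\ell_2$ at which $\sigma$, $\pi$, and $\tau$ are all beaten. ∎

The next lemma is the step from local to global.

**Lemma 14.** *Let $K$ be convex, and let $(F_\pi)_{\pi\in K}$ be linear functionals. Suppose that $F_\tau-F_\sigma$ is a comparison for $(\sigma,\tau)$ whenever $\sigma,\tau\in K$ and $\mathrm d_K(\sigma,\tau)\in\{1,2\}$. Then it is a comparison for all distinct $\sigma,\tau\in K$.*

*Proof.* We use induction on $k=\mathrm d_K(\sigma,\tau)\ge3$. Put
$$I^\circ=I(\sigma,\tau)\setminus\{\sigma,\tau\},\quad G=F_\tau-F_\sigma,\quad h_\pi=F_\pi-F_\sigma,\quad\mathcal T_0=\mathcal T\cap\ker G.$$
The set $I^\circ$ is nonempty. For $\pi\in I^\circ$, Lemma 10(iii) and induction show that $h_\pi$ and $F_\tau-F_\pi$ are comparisons. Both are positive at $\sigma$ and vanish at $\sigma+\tau$. Hence the same is true of $G$.

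*Claim. For each $\pi\in I^\circ$ there are $\pi'\in I^\circ$ and $V\in\mathcal T_0$ with $h_\pi(V)=0>h_{\pi'}(V)$.*

For distinct $\xi,\eta\in K$ with $\mathrm d_K(\xi,\eta)<k$, define the *slope* of $V$ on $(\xi,\eta)$ as
$$(F_\eta-F_\xi)(V)\,/\,(F_\eta-F_\xi)(\xi).$$
The slope of a ballot $v$ is at most $1$, and it equals $1$ if $\xi\in I(v,\eta)$. It is also a weighted average of the edge functionals along the standard path. So it is less than $1$ if $v$ sides with $\eta$ on some disputed pair.

It suffices to find a ballot $v$ with $\sigma\in I(v,\pi)$ and a ranking $\pi'$ as in (a) or (b) below. In both cases $\pi'\in I^\circ$, and Lemma 10(ii) gives the stated slopes.

(a) Suppose that $\pi'\in I(\sigma,\pi)\setminus\{\sigma,\pi\}$ and that $v$ has slope $s<1$ on $(\pi,\tau)$. On the three legs of $\sigma,\pi',\pi,\tau$, the ballots $\sigma,v,\pi'$ have slopes $(1,1,1)$, $(1,1,s)$, and $(-1,1,1)$. So
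$$V=v+c\pi'-(s+c)\sigma\quad\text{has slopes}\quad(1-s-2c,\ 1-s,\ 0).$$
Choose $c>0$ so that the changes of $F$ on the first two legs cancel.

(b) Suppose that $\pi'\in I(\pi,\tau)\setminus\{\pi,\tau\}$ and that $v$ has slope $s<1$ on $(\pi,\pi')$. On the legs of $\sigma,\pi,\pi',\tau$, the same ballots have slopes $(1,1,1)$, $(1,s,s')$, and $(-1,-1,1)$. So
$$V=v+c\pi'+(c-1)\sigma\quad\text{has slopes}\quad(0,\ s-1,\ s'-1+2c).$$
Choose $c>0$ so that the changes on the last two legs cancel.

Let $j$ be the first position where $\sigma$ and $\tau$ differ. Put $x=\sigma_j$, $y=\tau_j$, and $z=\pi_j$. The claim is symmetric in $\sigma$ and $\tau$, and $\pi$ is adjacent to at most one of them. So only two cases need to be treated.

*Case 1: $z\ne y$, and $\pi$ is not adjacent to $\sigma$.* Let $v$ be $\sigma$ with $z$ moved to the last position. Then $\sigma$ is a merge of $v$ and $\pi$. Moreover, $v$ sides with $\tau$ against $\pi$ on $\{y,z\}$. So (a) applies, with $\pi'$ any inner ranking of the standard path from $\sigma$ to $\pi$.

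*Case 2: $z=x$, and $(\sigma,\pi)$ is an edge.* Let its type be $(S;p,q)$. The swap occurs below position $j$. We have $p\ne y$, because $\tau$ ranks $q$ above $p$. Let $v$ agree with $\sigma$ before position $j$ and continue with $p,y$. Then $\sigma\in I(v,\pi)$.

Lift $y$ in $\pi$ to position $j$. If the result is not $\tau$, call it $\pi'$. Then $v$ sides with $\pi'$ on $\{x,y\}$.

Otherwise let $\pi'$ lift $y$ only to position $j+1$. The candidate $\pi_{j+1}$ is not $y$, since $\mathrm d_K(\pi,\tau)\ge2$. It is not $p$, since $x$ and $q$ precede $p$ in $\pi$. So $v$ sides with $\pi'$ on $\{\pi_{j+1},y\}$.

Either way, $\pi'$ is a merge of $\pi$ and $\tau$, and (b) applies. This proves the claim.

Suppose now that $G$ is not a comparison. By symmetry, assume that $G(V)<0$ for some $V\in C_\sigma$. Adding a positive multiple of $\sigma$ gives $V_0\in\mathcal T_0$ with $h_\pi(V_0)>0$ for all $\pi\in I^\circ$.

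Let $f$ be a comparison for $(\sigma,\tau)$. The cone $\mathcal T_0$ has nonempty interior in $\ker G$. If $f$ vanished on it, $f$ would be a positive multiple of $G$. So, after a perturbation, we may assume $f(V_0)\neq0$.

Next, $f(V)=0$ whenever $V\in\mathcal T_0$ and $\min_{\pi\in I^\circ}h_\pi(V)=0$. Indeed, at $V^*+\varepsilon\sigma$ the ranking $\sigma$ beats all of $I^\circ$, and a minimizing $\pi$ beats $\tau$. Hence $V^*\in C_\sigma$, and symmetrically $V^*\in C_\tau$.

Put $\lambda(V)=\min_\pi h_\pi(V)/h_\pi(V_0)$. Applying the last observation to $V-\lambda(V)V_0$ gives
$$f(V)=\lambda(V)f(V_0)\qquad\text{for all }V\in\mathcal T_0\text{ with }\lambda(V)<0.$$
By the claim, these $V$ include a nonempty open subset of $\ker G$. Finitely many proper subspaces cannot cover such a set. So for some $\pi$ we have $f/f(V_0)=h_\pi/h_\pi(V_0)$ on all of $\ker G$. The vector that the claim supplies for this $\pi$ has $f(V)=0$ and $\lambda(V)<0$, a contradiction. ∎

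**Lemma 15.**

*(i) Under A.4, for every real profile $V$, each hexagon has a member that is not beaten within the hexagon.*

*(ii) In the weighted model, assume A.6 or A.7. If $U$ is supported in $J=[\xi,\eta]$, then every $V$ near $U$ has a solution in $J$.*

*Proof.* (i) Let $H$ be a hexagon on $x,y,z$, and let $U_c$ be the sum of all rankings that put $c$ first. Choose positive integers $p_c$ that are equal on $x,y,z$ and otherwise strictly decreasing along the rankings of $H$. Put $W=\sum_cp_cU_c$.

On an edge of type $(S;c,c')$, neutrality gives $\ell(U_e)=0$ for $e\notin\{c,c'\}$. Hence $\ell(W)=(n-1)!\,(p_c-p_{c'})$. It follows that $P(W)\subseteq H$, and Lemma 11(ii) gives equality. All comparisons within $H$ therefore vanish at $W$. Any member of $P(V+NW)$ is as required.

(ii) Under A.6, we have $P(V)\subseteq P(U)\subseteq J$.

Under A.7, take a strongly connected component $Q$ of $(J,\succsim_V)$ such that no $\tau\in J\setminus Q$ and $\sigma\in Q$ satisfy $\tau\succsim_V\sigma$. Suppose that $\tau\in J$ beats $\sigma\in Q$. Then $P(V+N(\sigma+\tau))\subseteq J\setminus\{\sigma\}$, so some member of $J$ is strictly above $\sigma$. That member lies in $Q$, contradicting A.7. Closure under tied edges follows from Lemma 11(i). ∎

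In a hexagon, let $\ell^+_{xy}$ and $\ell^-_{xy}$ be the functionals of $(xyz,yxz)$ and $(zxy,zyx)$. Consider positive weights $u_{xy}=u_{yx}$ on the upper edges and $b_{xy}=b_{yx}$ on the lower edges. They are *balanced* if
$$\sum_{pq\in\{xy,\,yz,\,zx\}}\big(u_{pq}\ell^+_{pq}-b_{pq}\ell^-_{pq}\big)=0.\tag{5}$$

**Lemma 16.** *Assume the hypotheses of either part of Lemma 15. Each hexagon has balanced weights that fit the rates at $yxz$, $zyx$, $xzy$. Likewise, it has balanced weights that fit the other three rates.*

*Proof.* Let $v_1=xyz$, $v_2=yzx$, $v_3=zxy$, with indices modulo $3$. Let $f_i$ be the comparison for $(v_i,v_{i+1})$ from Lemma 13, scaled so that $f_i(v_i)=1$. The values computed there give $|f_i(v_{i+2})|<1$. Thus
$$f_i(v_i+v_{i+1})=0,\qquad f_i(v_{i+2}+v_i)>0>f_i(v_{i+1}+v_{i+2}).\tag{6}$$
The lines $f_1=0$ and $f_2=0$ therefore cross at an interior point $U$ of the triangle with vertices $v_i+v_{i+1}$.

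At $U$, each $v_i$ has a positive share smaller than $1/2$. So each of the other three rankings is beaten across its lower edge. By Lemma 15, $f_1,f_2,f_3$ never all have the same strict sign near $U$.

Small changes in the weights of the $v_i$ move $(f_1,f_2)$ in any direction. Hence $f_3$ vanishes wherever $f_1=f_2=0$ near $U$. Any ballot can be added to $U$ with small weight and then corrected in this way. It follows that $f_3=-\lambda_1f_1-\lambda_2f_2$ identically.

By (6), $\lambda_1,\lambda_2>0$. Expanding the $f_i$ gives (5). The other cyclic triple gives the second system. ∎

For balanced weights, define $m_x,m_y,m_z$ by $u_{xy}-b_{xy}=m_x+m_y$ and its analogues. Let $\nu_x(V)$ be the weight of the voters with $M(S,v)=x$ minus the weight of all the others. If every voter has $M(S,v)\in\{x,y,z\}$, then
$$u_{xy}\ell^+_{xy}=b_{xy}\ell^-_{xy}+m_x\nu_x-m_y\nu_y.\tag{7}$$
For voters who choose $x$ or $y$ this is the definition of $m$. For voters who choose $z$ it is (5). In particular,
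$$\ell^+_{xy}(zxy)=1-2m_x/u_{xy},\tag{8}$$
so $m_x\ge0$.

**Lemma 17.** *Let $\omega>0$ be defined on the edge types with $|S|\le k$, and be balanced on all hexagons with $|S|\le k$. Then $\omega(S;x,y)\,\ell(v)=D_v(S;x,y)$ on every edge with $|S|\le k$.*

*If $k=n$ and $\omega$ fits all rates, then the corresponding $\mathrm d_\rho$ is a metric and $P=P_{\mathrm d_\rho}$. Every top-difference metric with median $P$ is a multiple of $\mathrm d_\rho$.*

*Proof.* If $v$ decides the edge, use (3) and Lemma 11(iii). Otherwise lift $z=M(S,v)$, in both ends of the edge, to the position just below $x$ and $y$. The ballot $v$ decides each swap used, so Lemma 12(ii) shows that $\ell(v)$ does not change. Now (7), (3), and induction on $|S|$ give the identity.

For the second part, (8) and Proposition 1 show that $\mathrm d_\rho$ is a metric. Put $F_\pi=\mathrm d_\rho(\pi,\cdot)$. We check that $F_\tau-F_\sigma$ is a comparison at Kendall distance at most two.

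- For an edge, this is the identity just proved.
- For two overlapping swaps, it is the assumption that $\omega$ fits the rates.
- For two disjoint swaps, parallel edges have the same type. So $F_\tau-F_\sigma$ is a positive combination of the two edge functionals leaving $\sigma$, and also of the two entering $\tau$.

By Lemma 14, $P(V)\subseteq P_{\mathrm d_\rho}(V)$ for all $V$. Conversely, if $\sigma$ is a median of $V$, it is the only median of $V+\varepsilon\sigma$. Thus $V+\varepsilon\sigma\in C_\sigma$, and $V\in C_\sigma$.

Finally, if $P=P_{\mathrm d}$, each $\mathrm d(\tau,\cdot)-\mathrm d(\sigma,\cdot)$ is a comparison. So the edge lengths of $\mathrm d$ fit all rates. The rates fix the ratios of the lengths at each ranking, and the graph of edges is connected. Hence they fix $\omega$, and therefore $\rho$, up to scale. ∎

## B. Proofs in §4

*Proof of Proposition 1.* A metric has $\omega>0$ and $|D_v|\le\omega$. Taking $v=zxy$ in (3) gives $m_x\ge0$.

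Conversely, these conditions and (3) give $|D_v(S;x,y)|\le\omega(S;x,y)$ by induction on $|S|$. So $\mathrm d_\rho(\sigma,\tau)$ is at most the length of any path from $\sigma$ to $\tau$. By (3) with $v=\sigma$, the standard path attains this bound. Thus $\mathrm d_\rho$ is a shortest-path metric.

For $\mathrm d^\mu_{\boldsymbol\beta}$ we have $m_x=(\phi_a-\phi_{a+1})\mu_x$, which gives (4). ∎

## C. Proofs in §5

*Proof of Proposition 3.* Axioms A.1 and A.2 follow from linearity in $V$, and $P(v)=\{v\}$ holds for every metric. If $\tau\succsim_V\sigma$, then $\mathrm d(\tau,V)\le\mathrm d(\sigma,V)$, with strict inequality for a strict step. This gives A.7.

Let $\sigma$ be a majority ranking, and let $\tau$ first differ from it at position $j$. Lift $\sigma_j$ to position $j$ in $\tau$. At each swap, (3) shows that the distance to at least half of the voters falls by the length of the edge. The distance to any other voter rises by at most that much. Repeating this reaches $\sigma$ without increasing the total distance. ∎

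### The neutral case

*Proof of Theorem 4.* Propositions 1 and 3 show that the stated rules satisfy A.1–A.3, and they are clearly neutral.

Conversely, under neutrality a rate depends only on the position of its block. So there are weights $\omega=2\phi_a>0$, depending only on position, that fit all rates.

Apply the cyclic relabelings of $x,y,z$ to the relation $\lambda_1f_1+\lambda_2f_2+f_3=0$ in the proof of Lemma 16, and add the results. This gives $f_1+f_2+f_3=0$, which says that $\omega$ is balanced. Lemma 17 gives $P=P_{\boldsymbol\beta}$ and uniqueness, and Proposition 1 gives (4). ∎

*Proof of Corollary 5.* For the stated $\boldsymbol\beta$, a ranking that picks plurality winners in the relevant menus minimizes every term of $\mathrm d_{\boldsymbol\beta}(\cdot,V)$. So the principle holds.

Conversely, the principle implies A.3. Hence $P=P_{\boldsymbol\beta}$ with $\beta_2=\phi_{n-1}>0$. Fix a menu $T$ and distinct $x,y\in T$. For each $S$ with $\{x,y\}\subseteq S\subseteq T$, choose an edge $(\pi_S,\pi'_S)$ of type $(S;x,y)$. Put
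$$V=N\sum_{v\in\mathbb S_n}v+\sum_{\{x,y\}\subseteq S\subseteq T}(-1)^{|T\setminus S|}(\pi_S-\pi'_S).$$
By inclusion–exclusion, the first-choice counts are equal within every menu, except that in $T$ one vote has moved from $y$ to $x$.

Take $\sigma,\tau$ with $M(T,\sigma)=x$ and $M(T,\tau)=y$. Then
$$\mathrm d_{\boldsymbol\beta}(\tau,V)-\mathrm d_{\boldsymbol\beta}(\sigma,V)=4\beta_{|T|}.$$
The principle selects $\sigma$, so $\beta_{|T|}\ge0$. If $|T|\notin\mathcal K$ it also selects $\tau$, so $\beta_{|T|}=0$. ∎

### Beyond neutrality

We assume the hypotheses of Theorem 6. The task is to combine the weights of the individual hexagons into a single $\omega$.

**Lemma 18.** *A rate does not depend on the order of the candidates above its block, or on the order of those below.*

*Proof.* Use the notation of Lemma 13, and let primes denote an adjacent swap outside the block. By Lemma 12(ii), the primed and unprimed versions of $L$ agree on $\sigma,\pi,\tau,v,\sigma',\tau'$.

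Suppose that the rates differ. Take a nonnegative combination of $\sigma,\pi,\tau,v$ with $\ell_1>0>\ell_2$ at which the two comparisons have opposite signs. Add a multiple of $\sigma'+\tau'$ to tie $(\sigma,\sigma')$ and $(\tau,\tau')$. Then add $N(\sigma+\tau')$. This contradicts Lemma 12(i) with $J=[\sigma,\tau']$. ∎

**Lemma 19.**

*(i) Each hexagon has balanced weights that fit all six of its rates. Up to scale, they depend only on its type.*

*(ii) Let $w\in S\setminus\{x,y,z\}$. Scale the weights of $(S\setminus y;x,z,w)$ and $(S\setminus z;x,y,w)$ to agree with those of $(S;x,y,z)$ on the types $(S\setminus y;x,z)$ and $(S\setminus z;x,y)$, respectively. Then they agree with each other on $(S\setminus\{y,z\};x,w)$.*

*Proof.* By (8) and Lemma 11(iii), $m_x=0$ if and only if $xyz\in I(zxy,yxz)$. By A.5, the numbers $m_x,m_y,m_z$ are therefore all positive or all zero. The same alternative holds for both systems of Lemma 16. For (i), it suffices to show that these two systems are proportional. The statement about types then follows from Lemma 18.

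Since $n\ge4$, some candidate $w$ sits directly below or directly above the block. Define four rankings as follows.

| Position of $w$ | $\sigma$ | $\sigma'$ | $\tau$ | $\tau'$ |
|---|---|---|---|---|
| below | $xyzw$ | $xzyw$ | $yzwx$ | $zywx$ |
| above | $xwyz$ | $xwzy$ | $wyzx$ | $wzyx$ |

The set $J=[\sigma,\tau']$ has eight members. It is the union of the paths $[\sigma,\tau]$ and $[\sigma',\tau']$, each of which moves $x$ down three places. On each path, weight the edges to fit the rates and sum the weighted functionals. By Lemma 14 this gives comparisons $\Lambda$ for $(\sigma,\tau)$ and $\Lambda'$ for $(\sigma',\tau')$.

All ballots used below agree with $\sigma$ outside the four positions, and they satisfy (7). They decide every swap of the last two of these positions. By Lemmas 11(iii) and 12(ii), on these ballots:

- the two edges of $J$ that swap $x$ and $w$ have a common functional $E$;
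- $\ell_{\sigma\sigma'}=\ell^-_{yz}$ and $\ell_{\tau\tau'}=\ell^+_{yz}$.

For (ii) we take $w$ below. Once (i) is known for the hexagon, we can scale the comparisons so that
$$\Lambda=u_{xy}\ell^+_{xy}+b_{xz}\ell^-_{xz}+c_1E,\qquad\Lambda'=u_{xz}\ell^+_{xz}+b_{xy}\ell^-_{xy}+c_2E.\tag{9}$$
Part (ii) is then the equality $c_1=c_2$.

*Case 1: $m_x,m_y,m_z>0$.* By (8), $P$ determines all the ratios $m_p/u_{pq}$. These fix $m$, $u$, and $b$ up to a common factor, proving (i).

Suppose that some $c$ lies strictly between $c_1$ and $c_2$. Choose negative numbers $\nu_x,\nu_y,\nu_z$ with sum $-1$ such that
$$m_y\nu_y=m_z\nu_z=(m_x+b_{xy}+b_{xz}+c)\,\nu_x.$$
They are realized by the profile
$$V=\tfrac12\big(-\nu_y\,\sigma-\nu_z\,\sigma'+(1+\nu_y)\,\tau+(1+\nu_z)\,\tau'\big).$$
At $V$ we have $\ell^-_{yz}=0$ and $\ell^-_{xy}=\ell^-_{xz}=E=\nu_x<0$. Formula (7) gives $\ell^+_{yz}=0$ and
$$u_{xy}\ell^+_{xy}=-(b_{xz}+c)\nu_x>0,\qquad u_{xz}\ell^+_{xz}=-(b_{xy}+c)\nu_x>0.$$
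So $(\sigma,\sigma')$ and $(\tau,\tau')$ are tied, and the other four members of $J$ are beaten. Yet $\Lambda=(c_1-c)\nu_x$ and $\Lambda'=(c_2-c)\nu_x$ have opposite signs. This contradicts Lemmas 12(i) and 15(ii).

*Case 2: $m_x=m_y=m_z=0$.* Both systems have $u=b$, and (7) gives $\ell^+=\ell^-$ on our ballots. Write $X=\ell^\pm_{xy}$ and $Y=\ell^\pm_{xz}$. Scale the comparisons so that
$$\Lambda=\alpha X+\gamma Y+E,\qquad\Lambda'=\alpha'X+\gamma'Y+E.$$
Lemma 11(iii) gives the following values of $(X,Y,E)$, where each $+$ stands for a positive number.

- If $w$ is below, the profiles $\sigma+zwxy$, $\sigma+ywxz$, and $\tau$ give $(+,0,0)$, $(0,+,0)$, and $(-1,-1,-1)$. So every triple with $X,Y>0>E$ is attained.
- If $w$ is above, the profiles $\tau+wyxz$, $\tau+wzxy$, and $\sigma+zyxw$ give $(-2,0,-2)$, $(0,-2,-2)$, and $(0,0,+)$. So every triple with $X,Y<0<E$ is attained.

At such a triple, the four inner rankings of the two paths are beaten. Adding a suitable multiple of $\sigma+\tau$ or of $\sigma'+\tau'$ ties $(\sigma,\sigma')$ and $(\tau,\tau')$. Adding $N(\sigma+\tau')$ then confines the outcome to $J$. Neither addition changes $(X,Y,E)$.

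If $(\alpha,\gamma)\ne(\alpha',\gamma')$, some attained triple gives $\Lambda$ and $\Lambda'$ opposite signs, contradicting Lemma 12(i). Hence $\alpha=\alpha'$ and $\gamma=\gamma'$.

Now $\alpha/\gamma$ equals $b_{xy}/b_{xz}$ in the system that fits the rate at $yxz$. The ratio $\alpha'/\gamma'$ equals $b_{xy}/b_{xz}$ in the other system, which fits the rate at $zxy$. Permuting the roles of $x,y,z$ shows that the two systems are proportional. Finally, $u=b$ in (9), so the proportionality of the coefficients of $\Lambda$ and $\Lambda'$ gives $c_1=c_2$. ∎

*Proof of Theorem 6.* By induction on $k$, we define $\omega$ on the types with $|S|\le k$ so that it agrees, up to scale, with the weights of every hexagon with $|S|\le k$. Lemma 17 then completes the proof.

*The case $k=3$.* Let $R_w(p,q)=b_{wq}/b_{wp}$, computed in the hexagon with $S=\{w,p,q\}$. Apply Lemma 19(ii) to $S=\{x,y,z,w\}$, with each of $x,y,z$ in the role of $x$. This gives
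$$R_w(x,y)R_w(y,z)=R_w(x,z).$$
So $R_w(p,q)=t_w(q)/t_w(p)$ for some positive function $t_w$.

Put $\chi(p,q)=t_p(q)/t_q(p)$. Computing in the hexagon on $\{p,q,s\}$ gives
$$\chi(p,q)\chi(q,s)\chi(s,p)=\frac{b_{pq}}{b_{ps}}\cdot\frac{b_{qs}}{b_{pq}}\cdot\frac{b_{ps}}{b_{qs}}=1.$$
Hence $\chi(p,q)=\lambda_q/\lambda_p$ for some positive numbers $\lambda_p$. Therefore $\omega(\{p,q\};p,q)=\lambda_pt_p(q)$ is symmetric in $p$ and $q$. Each hexagon with $|S|=3$ can be scaled to have these lower weights. Its upper weights then define $\omega$ on $S$.

*The inductive step.* Let $|S|=k\ge4$. By Lemma 19(ii), the lower weights of each hexagon $(S;x,y,z)$ are proportional to the values of $\omega$ already defined. Scale them to be equal, and call the resulting upper weights $u^z_{xy}$. It remains to show that $u^z_{xy}=u^w_{xy}$ for distinct $z,w\in S\setminus\{x,y\}$.

Let $v$ rank $w$ first and end with $x,y$. Let $v'$ reverse these last two, and put $Z=v-v'$. The two ballots choose differently only from the menu $\{x,y\}$. By Lemma 17 and (2), on edges whose set has fewer than $k$ elements:

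- $\omega\,\ell(Z)$ equals $\delta:=2\omega(\{x,y\};x,y)$ if the edge moves $x$ below $y$;
- $\ell(Z)=0$ if the edge swaps any other pair.

Now take an edge of type $(S;p,q)$ with $p,q\in\{x,y,z\}$. Lift $w$ to just below $p$ and $q$, using Lemma 12(ii), and apply (7) in the hexagon $(S;p,q,w)$. This gives $u^w_{xy}\ell(Z)=\delta$ for $(p,q)=(x,y)$, and $\ell(Z)=0$ for the other two pairs.

Evaluating (5) at $Z$ in a hexagon $(S;x,y,z)$ therefore yields
$$u^z_{xy}\,\ell^+_{xy}(Z)=\delta=u^w_{xy}\,\ell^+_{xy}(Z).$$
Since $\delta>0$, the two weights are equal. Their common value is $\omega(S;x,y)$. ∎

### Recovering $\boldsymbol\beta$ and $\mu$

*Proof of Theorem 8.* Assume the axioms. By Theorem 6, $P=P_{\mathrm d_\rho}$, and the pull of $v$ is $D_v/\omega$.

By (3), the pulls of $zxy$ and $zyx$ on the edge $(xyz,yxz)$ differ by $2\omega(S\setminus z;x,y)/\omega(S;x,y)$. By A.9 this number depends only on $|S|$. So $\omega(S;x,y)=\phi_a\,g(x,y)$ for positive $\phi_a$ and $g$. Proposition 1 shows that $\boldsymbol\phi$ is nonincreasing. If it is constant, $P$ is a weighted Kemeny rule.

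Otherwise choose $a$ with $\phi_a>\phi_{a+1}$. At this position the pull of $zxy$ is
$$\frac{\phi_{a+1}\,g(x,y)+(\phi_a-\phi_{a+1})\big(g(y,z)-g(x,z)\big)}{\phi_a\,g(x,y)}.$$
By A.8, $g(y,z)-g(x,z)$ does not depend on $z$. Hence
$$\mu_x=\tfrac12\big(g(x,y)+g(x,z)-g(y,z)\big)$$
does not depend on $z$, and by symmetry it does not depend on $y$. Thus $g(x,y)=\mu_x+\mu_y$.

In the hexagons at position $a$ we have $m_x=(\phi_a-\phi_{a+1})\mu_x$. The three values of $m$ are not all zero, because $g>0$. As in Lemma 19, A.5 makes them all positive. So $\mu>0$ and $P=P^\mu_{\boldsymbol\beta}$.

Conversely, Proposition 3 gives A.1–A.3 and A.7 for both families. For a weighted Kemeny rule, $I(\sigma,\tau)=[\sigma,\tau]$, and the pull is $\pm1$ according to the order of $x$ and $y$ on the ballot. So A.5, A.8, and A.9 hold.

Now consider $P^\mu_{\boldsymbol\beta}$. The quantity
$$\mathrm d^\mu_{\boldsymbol\beta}(\sigma,\pi)+\mathrm d^\mu_{\boldsymbol\beta}(\pi,\tau)-\mathrm d^\mu_{\boldsymbol\beta}(\sigma,\tau)$$
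is linear in $\mu$, and it is nonnegative for all $\mu>0$ by Proposition 1. Whether it vanishes is thus independent of $\mu>0$. So $P^\mu_{\boldsymbol\beta}$ agrees with $P_{\boldsymbol\beta}$ on two-voter profiles, which gives A.5.

Finally, fix an edge of type $(S;x,y)$ at position $a$. Let $B_c(v)$ be the sum of $\beta_{|T|}$ over the menus with $\{x,y\}\subseteq T\subseteq S$ and $M(T,v)=c$. By (2), the pull of $v$ is
$$\frac{\mu_x\,(2B_x(v)-\phi_a)-\mu_y\,(2B_y(v)-\phi_a)}{\phi_a(\mu_x+\mu_y)}.$$
This gives A.8. Exchanging $x$ and $y$ on the ballot exchanges $B_x$ and $B_y$, so it lowers the pull by $2(B_x(v)-B_y(v))/\phi_a$. This expression does not involve $\mu$, which gives A.9. ∎
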